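# Sharp Efficiency Bounds for the Distributed Labeling Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed labeling, a data set with $c$ classes is labeled by uncoordinated teachers, each of whom sees at most $\alpha c$ instances. Gilad-Bachrach, Bar-Hillel and Ein-Dor proved that the optimal label efficiency $f^*(\alpha)$ is at most $\min(1,2\alpha/(1+\alpha))$, and asked for its behavior as $\alpha\to0$. We prove that $f^*(\alpha)\le\alpha/(1+\alpha)$, and give an algorithm that achieves at least $14/15$ of this bound for every $\alpha$. We also obtain sharp asymptotics at both ends of the range: $1/f^*(\alpha)=1/\alpha+4/3+o(1)$ as $\alpha\to0$, and $f^*(\alpha)=e^{-1/\alpha}+O(e^{-\alpha/2})$ as $\alpha\to\infty$. Finally, we answer a second question of the same authors by showing that almost perfect agreement on class names does not allow efficiency close to $1$.

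## 1 Introduction

A large training set is rarely labeled by one person. Once the work is shared, class names stop being reliable. Two teachers who sort photographs of strangers may both group them correctly, yet nothing indicates which group of the first matches which group of the second. To connect their answers, some instances must be labeled more than once.

Gilad-Bachrach, Bar-Hillel and Ein-Dor (2009) measured this overhead by the *label efficiency*, the number of consistently labeled instances obtained per human label. When each teacher sees few instances relative to the number of classes, their upper and lower bounds differ by a factor of three. When a teacher sees at least as many instances as there are classes, their upper bound is the trivial value $1$. In this paper we improve both the algorithms and the upper bound. The new bounds meet at both extremes and differ by less than $7\%$ everywhere.

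### 1.1 Relevant literature

The closest work is that of Gilad-Bachrach et al. (2009). Their $C^3$ algorithm contracts instances found to share a class, and their representatives algorithm also eliminates classes in stages. Our algorithm uses both ideas. Their results place the optimal efficiency between $(2/3-o(1))\alpha$ and $2\alpha$ as $\alpha\to0$. We know of no later improvement of these constants.

The same queries have since been studied under other names. With batches of size $l$, Lahouti et al. (2021) obtain a rate of $O(c/l^2)$ queries per instance. Black et al. (2025) give the adaptive query complexity up to constant factors. They, and Chakrabarty et al. (2026), also study the number of rounds needed to learn a partition. Efficiency depends on the constant factors that such estimates leave open.

More is known for batches of size two. Liu and Mukherjee (2022) determine the deterministic complexity, using the fact that the queries must connect the union of any two classes. DePavia et al. (2023) analyze a randomized algorithm that makes about $(c+1)/2$ queries per instance. Lutz et al. (2021) characterize the optimal algorithms for a uniformly random set partition.

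Our upper bounds permute labels within a connected component, an operation that goes back to Kempe (1879). Fan et al. (2026) use such flips, on the query graph of two random classes, to prove a randomized lower bound for pairwise comparisons in posets. We claim no novelty for the two-class flip. The contribution of Section 3 is a set of sharp inequalities for whole batches, together with their combination with entropy and with larger sets of classes.

### 1.2 The distributed labeling problem

There are $n$ instances with unknown labels $y=(y_1,\dots,y_n)\in[c]^n$. An algorithm adaptively sends *batches* of at most $l=\lfloor\alpha c\rfloor$ instances to teachers. A batch $U$ costs $|U|$ labels, and the answer is the partition of $U$ into classes. Except in Section 4, the names used by teachers carry no information. The algorithm may be randomized, but it must always return the true partition of the $n$ instances.

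**Definition 1** (Gilad-Bachrach et al., 2009). Let $\mathbf{labels}(\mathbf{alg},y,l)$ be the expected cost of the algorithm $\mathbf{alg}$ on $y$. Its efficiency and the optimal efficiency are
$$
f(\alpha,\mathbf{alg})=\lim_{c\to\infty}\lim_{n\to\infty}\frac{n}{\max_y\mathbf{labels}(\mathbf{alg},y,l)},\qquad f^*(\alpha)=\sup_{\mathbf{alg}}f(\alpha,\mathbf{alg}).
$$

Our upper bounds hold with upper limits and our lower bounds with lower limits, so existence of the limits is not needed. Logarithms are natural, and $O_c(1)$ denotes a quantity bounded in terms of $c$ and $\alpha$ alone. We write $Q(a)=(1-e^{-a})/a$.

### 1.3 Main results

In Section 2 we present the *peeling algorithm*. Its efficiency is at least $1/T(1/\alpha)$, where $T$ is the solution of
$$
T(x)=1+\int_{xe^{-1/x}}^{x}T(w)\,dw,\qquad T(0)=1. \tag{1}
$$
In Section 3 we bound the efficiency of all algorithms. Together, the two sections give
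$$
\frac{14}{15}\cdot\frac{\alpha}{1+\alpha}\;\le\; f^*(\alpha)\;\le\;\frac{\alpha}{1+\alpha}\qquad\text{for every }\alpha>0 .
$$
The upper bound is half of the earlier one for $\alpha\le1$, and it remains nontrivial for $\alpha>1$. Two refinements show that the peeling algorithm is optimal beyond the leading term:
$$
\frac1{f^*(\alpha)}=\frac1\alpha+\frac43+O\!\left(\frac1{\log(1/\alpha)}\right)\quad(\alpha\to0),
$$
$$
f^*(\alpha)=e^{-1/\alpha}+O(e^{-\alpha/2})\quad(\alpha\to\infty).
$$
In particular $f^*(\alpha)/\alpha\to1$ as $\alpha\to0$, which settles the open problem in the conclusion of Gilad-Bachrach et al. (2009).

In Section 4 we consider teachers who use the true class name with probability at least $p$. For every $p<1$, no algorithm can guarantee efficiency above $1/(1+Q(2\alpha))$.

## 2 A label-efficient algorithm

Suppose a teacher splits a batch into groups, and we identify the classes of these groups one after another. Each group identified excludes one more class for all the later groups. It therefore pays to let a group wait for its predecessors. Since $n$ is large, we can then collect many groups with the same excluded classes and treat them as a labeling problem with fewer classes.

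**Algorithm 1: the peeling algorithm, $\mathrm{Peel}(I)$**

*Input:* a set $I$ of instances. *Output:* the partition of $I$ into classes.

1. If $|I|\le l$, send $I$ to one teacher and return the answer.
2. Choose a *pivot* in $I$. Split the other instances uniformly at random into sets of size $l-1$, with at most one smaller set. Send each set to a teacher together with the pivot.
3. The groups containing the pivot form the first class. In each batch, give the other groups *ranks* $1,2,\dots$ in any order, and choose one *leader* from each.
4. For $i=1,\dots,l-1$:
   - (a) Divide the leaders of rank $i$ into *pools*. Two leaders share a pool if the groups of ranks $1,\dots,i-1$ in their batches have the same set of classes.
   - (b) Run $\mathrm{Peel}$ on each pool.
   - (c) Take the returned blocks one at a time. Using batches of size two, compare a member of the block with a member of each class found so far. Add the block to the matching class, or open a new class.
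   - (d) Assign every group of rank $i$ to the class of its leader.

The classes needed in step 4(a) were found in earlier iterations. Every pool is smaller than $I$, so the algorithm terminates and is correct by induction.

**Theorem 1.** *The efficiency of the peeling algorithm is at least*
$$
\frac1{T(1/\alpha)}\;\ge\;\max\left\{e^{-1/\alpha},\ \frac{\alpha}{1+4\alpha/3},\ \frac{14}{15}\cdot\frac{\alpha}{1+\alpha}\right\}.
$$

We first establish the properties of $T$ that the proof requires.

**Lemma 1.** *Equation (1) has a unique continuous solution on $[0,\infty)$. It is increasing, and*
$$T(x)\le\min\left\{e^x,\ x+\tfrac43,\ \tfrac{15}{14}(x+1)\right\}.$$

**Proof.** Let $(AV)(x)=\int_{xe^{-1/x}}^xV(w)\,dw$. Since $0\le A^j1\le x^j/j!$, the series $T=\sum_{j\ge0}A^j1$ is a continuous solution, and $T\le e^x$. The difference of two solutions is fixed by every $A^j$, so it vanishes by the same estimate.

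Differentiating (1) gives
$$
T'(x)=T(x)-(1+1/x)e^{-1/x}\,T(xe^{-1/x}),
$$
which tends to $1$ as $x\to0$. If $T'$ had a first zero $x_0$, then $T$ would increase on $[0,x_0]$. As $(1+1/x)e^{-1/x}<1$, the formula would give $T'(x_0)>0$. Hence $T$ is increasing.

If $V\ge0$ and $V-AV\ge1$, iteration gives $V\ge T$. For $V(x)=x+\beta$ and $a=1/x$,
$$
(V-AV)(x)=(1/a+\beta)(1-Q(a))+Q(a)^2/2 .
$$

For $\beta=4/3$ this equals $1+h(a)/a^2$, where
$$
h(a)=\tfrac13(a^2-a+4ae^{-a})-\tfrac12(1-e^{-2a}).
$$
Here $h(0)=h'(0)=0$ and $\frac32e^ah''(a)=e^a+3e^{-a}+2a-4$. The last function is convex and vanishes at $0$ together with its derivative. Thus $h\ge0$, and $T\le x+4/3$.

For $\beta=1$ the expression equals $1-e^{-a}(\sinh a-a)/a^2$. We claim that this is at least $14/15$. Comparing power series, and then using the tangent bound $a^3+a^4\ge7a-5$, we get
$$
e^a-15\,\frac{\sinh a-a}{a^2}\ \ge\ 1-\frac{3a}2+\frac{a^2}2+\frac{a^3+a^4}{24}\ \ge\ \frac{12a^2-29a+19}{24}>0 .
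$$
The claim follows, and so $T\le\frac{15}{14}(x+1)$. ∎

**Proof of Theorem 1.** Fix $\varepsilon>0$ and put $t(k)=(1+\varepsilon)T(k/l)$. Since $t(c)$ stays bounded as $c\to\infty$, we may assume that $l\ge2$ and $\varepsilon l\ge2t(c)$. We show by induction on $k\le c$ that, if $I$ contains at most $k$ classes, the expected cost of $\mathrm{Peel}(I)$ is at most $t(k)|I|+b_k$, where $b_k$ does not depend on $I$. The cases $k=0$ and $|I|\le l$ are immediate.

A pool of rank $i$ misses the class of the pivot and $i-1$ other classes, so it contains at most $k-i$ classes. There are at most $2^c$ pools, and step 4(c) costs at most $2c^2$ labels per pool. Condition on the split in step 2 and apply the induction hypothesis to each pool. Up to an additive constant, the expected cost is at most the sum over the batches of
$$
\mathbb E\Big[l+\sum_{i=1}^{D}t(k-i)\Big], \tag{2}
$$
where $D\le k-1$ is the number of leaders in the batch.

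Let $N=|I|-1$ and $x=k/l$. By Jensen's inequality, the expected number of classes seen in at most $l$ independent draws from any distribution on $k$ classes is at most
$$
k\big(1-(1-1/k)^l\big)\le k(1-e^{-1/x})+1 .
$$
This inequality is trivial for $k=1$. For $k\ge2$ it follows from $1-1/k\ge e^{-1/(k-1)}$ and the monotonicity of $w(1-e^{-l/w})$.

A uniform set of $l-1$ instances can be generated by drawing with replacement and then replacing the repetitions, whose expected number is at most $l^2/N$. Hence
$$
\mathbb ED\le k(1-e^{-1/x})+1+l^2/N .
$$

The function $F(v)=\int_{x-v/l}^xT(w)\,dw$ is increasing and concave on $[0,k]$, with slope at most $T(x)/l$. By (1), $F(k(1-e^{-1/x}))=T(x)-1$. Since $T$ is increasing, (2) is at most
$$
\begin{aligned}
l+(1+\varepsilon)\,l\,F(\mathbb ED)&\le(l+1)t(k)-\varepsilon l+t(k)l^2/N\\
&\le(l-1)t(k)+t(k)l^2/N .
\end{aligned}
$$
There are at most $N/(l-1)+1$ batches, so the total is at most $t(k)N$ plus a constant. This completes the induction. Now take $k=c$, let $n\to\infty$, then $c\to\infty$, and finally $\varepsilon\to0$. The explicit bounds come from Lemma 1. ∎

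## 3 The optimal efficiency

We now turn to arbitrary algorithms. We measure progress by how well the batches connect the instances of each *set* of classes. Single classes and pairs give a bound for every $\alpha$. A finer count for pairs gives the second term for small $\alpha$, and sets of all sizes handle large $\alpha$.

### 3.1 A bound for every $\alpha$

**Theorem 2.** *For every $\alpha>0$,*
$$f^*(\alpha)\le\frac{\alpha}{1+\alpha}.$$

The following notation is used throughout Section 3. Draw $y$ uniformly from $[c]^n$. By averaging over the random bits, it suffices to bound the expected cost of deterministic algorithms. We may assume that batches are nonempty. We may also assume that no batch contains two instances already linked by a chain of "same class" answers, since one of them could be omitted without losing information.

At any time, let $G$ be the graph that joins two instances if they have appeared in a common batch. For $K\subseteq[c]$, let $G_K$ be the subgraph induced by the $n_K$ instances with labels in $K$. For the next batch $U$, define:

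- $u=|U|$, the set $P$ of labels present in $U$, and $d=|P|$;
- $N_K$, the number of members of $U$ with labels in $K$;
- $r_K\le N_K$, the number of components of $G_K$ that meet $U$;
- $\Delta_K=\max(r_K-1,0)$, the amount by which the batch reduces the number of components of $G_K$.

We abbreviate the subscripts $\{k\}$ and $\{k,z\}$ to $k$ and $kz$. Put
$$
m=\sum_k\Delta_k=u-d,\qquad g=\sum_{|K|=2}\Delta_K .
$$
The symbol $\sum_U$ denotes a sum over all batches of a run. Let
$$
L=\mathbb E\sum_Uu,\qquad M=\mathbb E\sum_Um,\qquad Z=\mathbb E\sum_U1 .
$$
Thus $L$ is the expected cost, $M\le n$, and $Z\le L$. Expectations concerning a single batch are conditional on the history before it.

The *$K$-orbit* of $y$ is the set of labelings obtained by applying a separate permutation of $K$ to the labels in each component of $G_K$. We need two lemmas.

**Lemma 2.** *All labelings in a $K$-orbit have the same history so far, and the same $G_K$, $N_K$ and $r_K$. Conditional on the orbit, instances chosen from distinct components of $G_K$ have independent uniform labels in $K$. Moreover, every complete run satisfies*
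$$
\sum_U\Delta_K\ge n_K-1\qquad\text{whenever }|K|\ge2. \tag{3}
$$

**Proof.** Each earlier batch is a clique of $G$, so its members with labels in $K$ lie in one component of $G_K$. They all undergo the same permutation, and the partition of the batch is unchanged. By induction over the batches, the history is unchanged. So is the set of instances with labels in $K$, which gives the first claim.

Given the history, $y$ is uniform on the labelings that produce it. It is therefore uniform on each orbit. A uniform element of an orbit is obtained by choosing the permutations independently and uniformly, which gives the second claim.

Suppose that $|K|\ge2$ and that $G_K$ has at least two components when the algorithm stops. Two instances from different components have equal labels in some labelings of the orbit and different labels in others. The output is then wrong for some labeling. Hence $G_K$ starts with $n_K$ components and ends with at most one. ∎

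Summing (3) over pairs gives
$$
\mathbb E\sum_Ug\ge(c-1)n-\binom c2. \tag{4}
$$
Inequality (3) can fail for $|K|=1$, because a class may be deduced by excluding all the others. The next lemma shows that such deductions are negligible.

**Lemma 3.**
$$
(n-M)\log c+\mathbb E\sum_Um\log\Big(1+\frac{mc}{u^2}\Big)\le n+\alpha L+Z\log2+\log c!\,. \tag{5}
$$
*In particular,*
$$
n-M\le\frac{n+(1+\alpha)L}{\log c}+O_c(1). \tag{6}
$$

**Proof.** A partition of $U$ into $u-m$ groups is determined by a spanning forest with $m$ edges, so there are at most $(u^2/2)^m/m!$ such partitions. Put $\tau=u^2/c\le\alpha u$, and give each of them the weight
$$
\omega=\frac{e^{-\tau}}2\left(\frac{1+m/\tau}{ec}\right)^m .
$$
Since $(\tau+m)^m/m!\le e^{\tau+m}$, the weights of all possible answers sum to at most
$$
\frac{e^{-\tau}}2\sum_{m\ge0}\frac{(\tau+m)^m}{m!\,(2e)^m}\le\frac12\sum_{m\ge0}2^{-m}=1 .
$$
Consequently the products $\prod_U\omega$ sum to at most $1$ over all complete histories.

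A complete history determines the partition, so its probability is at most $c!/c^n$. Its entropy is therefore at least $n\log c-\log c!$. By Gibbs' inequality,
$$
\begin{aligned}
n\log c-\log c!&\le\mathbb E\sum_U\log(1/\omega)\\
&\le Z\log2+\alpha L+M+M\log c-\mathbb E\sum_Um\log(1+m/\tau).
\end{aligned}
$$
Using $M\le n$ gives (5). Dropping the nonnegative sum and using $Z\le L$ gives (6). ∎

**Proof of Theorem 2.** Fix a pair $K$ and a $K$-orbit with $r=r_K\ge1$. By Lemma 2, both labels of $K$ are present in $U$ with probability at least $1-2^{1-r}\ge1-1/r$. Since $N_K\ge r$, on this orbit
$$
\Delta_K=r-1\le N_K\Pr[K\subseteq P].
$$
Orbits with $r=0$ contribute nothing. Averaging over orbits and summing over pairs,
$$
\mathbb Eg\le\mathbb E\sum_{K\subseteq P,\ |K|=2}N_K=\mathbb E[u(d-1)].
$$
As $u\le l$, it follows that $\mathbb E[m+g/l]\le\mathbb E[(u-d)+(d-1)]<u$. Summing over the batches and applying (4),
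$$
L\ge n\Big(1+\frac{c-1}l\Big)-(n-M)-O_c(1).
$$
By (6),
$$
\Big(1+\frac{1+\alpha}{\log c}\Big)L\ge n\Big(1+\frac{c-1}l-\frac1{\log c}\Big)-O_c(1).
$$
Letting $n\to\infty$ and then $c\to\infty$, the cost per instance is at least $1+1/\alpha$. ∎

### 3.2 Teachers who see few classes

Theorems 1 and 2 place $1/f^*(\alpha)$ between $1/\alpha+1$ and $1/\alpha+4/3$. For small $\alpha$, the constant achieved by the algorithm is the correct one.

**Theorem 3.** *For $0<\alpha\le1/2$,*
$$
\frac1\alpha+\frac43-\frac{4}{3\log(1+1/\alpha)}\;\le\;\frac1{f^*(\alpha)}\;\le\;\frac1\alpha+\frac43 .
$$

**Proof.** The right inequality is part of Theorem 1. For the left one, let $\varphi(0)=0$ and $\varphi(j)=(j+2)/3$ for $j\ge1$. If $J\sim\mathrm{Bin}(r,1/2)$ with $r\ge1$, then $\mathbb E[J(r-J)]=r(r-1)/4$. Correcting for the cases $J\in\{0,r\}$ gives
$$
2\,\mathbb E[\varphi(J)\varphi(r-J)]-(r-1)=\frac{(r-5)(r-6)+4-2^{4-r}(r+2)}{18}.
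$$
The right side is zero for $r=1,2,3,4$. It is positive for $r\ge5$, where $2^{4-r}(r+2)\le7/2$.

On a $\{k,z\}$-orbit, choose one member of $U$ from each component that meets $U$. Lemma 2 and the monotonicity of $\varphi$ then give $\mathbb E\Delta_{kz}\le2\,\mathbb E[\varphi(N_k)\varphi(N_z)]$. Also,
$$
\sum_k\varphi(N_k)^2\ge\sum_k\varphi(N_k)=u-\frac{2m}3\ge\frac u3 .
$$
Summing over pairs yields $\mathbb Eg\le\mathbb E[(u-2m/3)^2-u/3]$. Therefore
$$
\frac{\mathbb Eg}l\le\frac{\mathbb Eg}u\le\mathbb E\Big[u-\frac43m+\frac{4m^2}{9u}-\frac13\Big]. \tag{7}
$$

We control the quadratic term by Lemma 3. Let $\eta=4/(9\log(1+1/\alpha))$. Since $c/u\ge1/\alpha$ and $m/u\in[0,1]$, concavity of the logarithm gives
$$
\log\Big(1+\frac{mc}{u^2}\Big)\ge\frac mu\log\Big(1+\frac1\alpha\Big),
\qquad\text{so}\qquad
\frac{4m^2}{9u}\le\eta\,m\log\Big(1+\frac{mc}{u^2}\Big).
$$
Sum (7) over the batches and apply (4) and (5):
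$$
\frac{(c-1)n}l\le L-\frac43M-\frac Z3+\eta\big(n+\alpha L+Z\log2-(n-M)\log c\big)+O_c(1).
$$
For $\alpha\le1/2$ we have $\eta\log2\le1/3$, and for large $c$ we have $\eta\log c\ge4/3$. Since $M\le n$, it follows that
$$
(1+\eta\alpha)L\ge n\Big(\frac{c-1}l+\frac43-\eta\Big)-O_c(1).
$$
Passing to the limit,
$$
\frac1{f^*(\alpha)}\ge\frac{1/\alpha+4/3-\eta}{1+\eta\alpha}\ge\frac1\alpha+\frac43-3\eta .\qquad∎
$$

### 3.3 Teachers who see almost all classes

For large $\alpha$, the peeling algorithm is optimal up to an exponentially small error.

**Theorem 4.** *For $\alpha\ge48$,*
$$
e^{-1/\alpha}\le f^*(\alpha)\le(1+\varepsilon)e^{-1/\alpha},\qquad\text{where }\ \varepsilon=\sup_{r\ge3\alpha/4-1}\Pr[\mathrm{Bin}(r,\tfrac12)\le12].
$$
*Here $\varepsilon=O(\alpha^{12}2^{-3\alpha/4})=O(e^{-\alpha/2})$.*

**Proof.** The left inequality is part of Theorem 1. For the right one, note that $l\ge48c$, and define the progress of a batch to be
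$$
W=\sum_{K\ne\emptyset}l^{1-|K|}\Delta_K .
$$
Since $\sum_Kl^{1-|K|}n_K=n(1+1/l)^{c-1}$, inequality (3) gives
$$
\mathbb E\sum_UW\ge n(1+1/l)^{c-1}-(n-M)-O_c(1).
$$
We will show that every batch satisfies
$$
\mathbb EW\le(1+\varepsilon)u. \tag{8}
$$
The theorem then follows from (6), as in the proof of Theorem 2, because $(1+1/l)^{c-1}\to e^{1/\alpha}$.

Write $W=W_{\rm in}+W_{\rm out}$, where $W_{\rm in}$ collects the sets $K\subseteq P$. We first show that $W_{\rm in}$ falls short of $u$ by a reserve $R$. We then charge $W_{\rm out}$ to this reserve.

*Step 1: the reserve.* Put $\rho=(1+1/l)^{d-1}\ge1+(d-1)/l$, and let
$$
S=\sum_{K\subseteq P,\ |K|=2}(N_K-r_K),\qquad R=1+\Big(1-\frac ul\Big)(d-1)+\frac Sl .
$$
Then
$$
\begin{aligned}
W_{\rm in}&\le\sum_{\emptyset\ne K\subseteq P}l^{1-|K|}(N_K-1)-\frac Sl\\
&=u-\rho-(l-u)(\rho-1)-\frac Sl\ \le\ u-R .
\end{aligned}\tag{9}
$$

*Step 2: reduction to pairs.* Let $X=\sum_{k\in P,\,z\notin P}\Delta_{kz}$. Call a component that meets $U$ *pure* if its members in $U$ all have one label. Call a triple $K$ of labels *critical* if $r_K=2$ and the two components are pure with different labels. Let $Y$ be the number of critical triples.

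Take any $K\not\subseteq P$ and fix $z\in K\setminus P$. If $k\in K\cap P$ has $r_{kz}\ge2$, the members of $U$ with label $k$ meet at most $2\Delta_{kz}$ components of $G_K$. For each remaining label of $K\cap P$, its members in $U$ lie in a single component of $G_K$. Fix one remaining label $k_0$, if there is any. If another remaining label $k$ lies in a different component, then $\{k_0,k,z\}$ is critical. Hence
$$
\Delta_K\le2\sum_{k\in K\cap P}\Delta_{kz}+\#\{\text{critical triples contained in }K\}.
$$
Summing with the weights $l^{1-|K|}$ gives $W_{\rm out}\le(1+1/l)^c(2X/l+Y/l^2)$.

A triple $K$ can be critical only on a $K$-orbit with $r_K=2$ and both components pure. On such an orbit it is critical with probability $2/3$. With probability $1/3$ the two labels coincide, and then $\sum_{k\in K\cap P,\,z\in K\setminus P}\Delta_{kz}\ge2$. So the probability that $K$ is critical is at most the expectation of this sum. Every pair lies in fewer than $c$ triples, so $\mathbb EY\le c\,\mathbb EX$. Since $l\ge48c$,
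$$
\mathbb EW_{\rm out}\le3\,\mathbb EX/l. \tag{10}
$$

*Step 3: reduction to small groups.* Call an ordered pair $(k,z)$ of distinct labels in $P$ *tied* if all members of $U$ with label $z$ lie in one component of $G_{kz}$.

A pair $K$ can contribute to $X$ only on a $K$-orbit where $r=r_K\ge2$ and all $r$ components are pure. Its mean contribution there is $(r-1)2^{1-r}$. For each of the two orders of $K$, with probability $r2^{-r}$ exactly one of these components takes the second label, and the ordered pair is then tied. Thus $\mathbb EX$ is at most the expected number of tied pairs.

Call $z\in P$ *light* if $N_z\le12$, and let $\Lambda$ be the number of light labels. At most $c\Lambda$ tied pairs have a light second label. Every other tied pair has $N_{kz}-r_{kz}\ge N_z-1\ge12$, so there are at most $2S/12$ of them. By (10),
$$
\mathbb EW_{\rm out}\le\frac3l\,\mathbb E\Big[c\Lambda+\frac S6\Big]\le\frac{\mathbb E\Lambda}{16}+\frac{\mathbb ER}2 . \tag{11}
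$$

*Step 4: counting small groups.* Let $r_0=3l/(4c)\ge3\alpha/4-1$, and put
$$
B=\sum_{k\ne z}r_{kz}\,\mathbf 1[r_{kz}>r_0,\ N_z\le12],
$$
where the sum is over ordered pairs. On a $\{k,z\}$-orbit, $N_z$ dominates a $\mathrm{Bin}(r_{kz},1/2)$ variable by Lemma 2. Hence
$$
\mathbb EB\le\varepsilon\,\mathbb E\sum_{k\ne z}N_{kz}\le2\varepsilon cu .
$$
If $d\ge2$, every light $z$ satisfies
$$
u\le\sum_{k\in P\setminus\{z\}}N_{kz}\le\sum_{k\in P\setminus\{z\}}(N_{kz}-r_{kz})+\frac{3l}4+\sum_{k\ne z}r_{kz}\mathbf 1[r_{kz}>r_0].
$$
Summing over the light labels gives $\Lambda(u-3l/4)\le2S+B$. Since $\Lambda\le d$,
$$
\Lambda\le4\Big(1-\frac ul\Big)d+\frac{8S}l+\frac{4B}l\le8R+\frac{4B}l .
$$
The final bound also holds for $d=1$, because $R\ge1$. Substituting into (11) gives $\mathbb EW_{\rm out}\le\mathbb ER+\varepsilon u$. Together with (9), this proves (8). ∎

## 4 Labeling with name-consistent teachers

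Gilad-Bachrach et al. (2009) also consider random teachers who group every batch correctly and give each instance its true class name with probability at least $p$. For $p=1$ the optimal efficiency is $1$. The bound they give for their $C^4$ algorithm tends only to $1/2$ as $p\to1$ and $\alpha\to0$. They ask whether efficiency close to $1$ is possible for $p$ slightly below $1$. For algorithms that always return the true partition, as theirs do, it is not.

**Theorem 5.** *For every $p<1$ there is a distribution of teachers with name consistency at least $p$ under which every algorithm has efficiency at most*
$$
\frac1{1+Q(2\alpha)} .
$$

**Proof.** Let each teacher, independently, use the true names with probability $p$ and a uniformly random permutation of them otherwise. Draw $y$ uniformly and fix the random bits of the algorithm. Define $G_K$, $N_K$, $\Delta_K$ and $L$ as in Section 3, without removing any instances from the batches. Assume $n,c\ge3$.

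A history that has positive probability under $y$ also has positive probability under every labeling in a $K$-orbit of $y$. Indeed, the partitions of the batches are the same, and every assignment of distinct names is possible. As in Lemma 2, each $G_K$ with $|K|=2$ must therefore end with at most one component. So (4) holds, and every instance must be shown to some teacher.

Suppose a batch contains $v$ instances that were never shown before. Given the history, their labels are independent and uniform. For each pair $K$, concavity in $v$ gives
$$
\Pr[N_K>0]\ge1-(1-2/c)^v\ge\frac vl\big(1-e^{-2l/c}\big).
$$
Now $\Delta_K\le N_K-\mathbf 1[N_K>0]$, and the values of $v$ sum to $n$ over a run. Summing over pairs and batches and applying (4),
$$
(c-1)n-\binom c2\le(c-1)L-\binom c2\frac nl\big(1-e^{-2l/c}\big).
$$
Thus $L\ge n(1+Q(2l/c))-c/2$, and the theorem follows. ∎

The bound does not depend on $p$, so the optimal efficiency is discontinuous at $p=1$ for every $\alpha$. The bound also tends to $1/2$ as $\alpha\to0$, so the limiting value given for $C^4$ cannot be improved.

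## 5 Conclusions and further research

We have determined the optimal efficiency of distributed labeling within a factor of $15/14$ for every $\alpha$. The optimal number of labels per instance is $1/\alpha+4/3+o(1)$ for small $\alpha$. For large $\alpha$ it is $e^{1/\alpha}$ up to an exponentially small error. One algorithm attains both.

The exact value of $f^*(\alpha)$ at a fixed $\alpha$ remains open, and we conjecture that it equals $1/T(1/\alpha)$. A second question concerns the size of the data set. The additive overhead in our analysis of the peeling algorithm vanishes in Definition 1, but it grows at least exponentially with $c$. It would be useful to reach the same efficiency when $n$ is polynomial in $c$.

## References

Black, H., Mazumdar, A., & Saha, B. (2025). Learning partitions with optimal query and round complexities. *COLT*. arXiv:2505.05009.

Chakrabarty, D., Dudeja, A., & Saulpic, D. (2026). Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176.

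DePavia, A. F., Medrano Martín del Campo, O., & Tani, E. (2023). Error-tolerant exact query learning of finite set partitions with same-cluster oracle. arXiv:2305.13402.

Fan, L., Zou, J., Gao, J., & Wang, J. (2026). The randomized query complexity of finding minimal elements in bounded-width posets. arXiv:2608.26981.

Gilad-Bachrach, R., Bar-Hillel, A., & Ein-Dor, L. (2009). Efficient human computation: the distributed labeling problem. arXiv:0903.1125.

Kempe, A. B. (1879). On the geographical problem of the four colours. *American Journal of Mathematics*, 2, 193–200.

Lahouti, F., Kostina, V., & Hassibi, B. (2021). How to query an oracle? Efficient strategies to label data. arXiv:2110.02341.

Liu, X., & Mukherjee, S. (2022). Tight query complexity bounds for learning graph partitions. *COLT*, 167–181.

Lutz, Q., de Panafieu, É., Scott, A., & Stein, M. (2021). Active clustering for labeling training data. *NeurIPS*.
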